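\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Parity}{\mathsf{Parity}}
\newcommand{\test}{\mathsf{test}}
\newcommand{\cut}{\mathsf{cut}}
\newcommand{\move}{\mathsf{move}}
\newcommand{\bid}{\mathsf{bid}}
\newcommand{\yield}{\mathsf{yield}}
\newcommand{\seize}{\mathsf{seize}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\cnt}{\mathit{cnt}}
\newcommand{\bnd}{\mathit{lim}}
\newcommand{\eps}{\varepsilon}

\title{Polynomial Reduction and Fixed-Parameter Algorithm for\\ Sure-Almost-Sure Stochastic Parity Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

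\begin{document}
\maketitle

\begin{abstract}
We study finite turn-based stochastic games in which one strategy, possibly with infinite memory, has to satisfy a first parity condition on every outcome and a second one with probability~$1$. For $n$ vertices and largest priorities $d_1$ and $d_2$, the time bound of the recursive algorithm of Doyen and Guha contains a factor $n^{d_1}$.

We reduce the problem in polynomial time to non-stochastic games with a conjunction of two parity conditions, with a linear increase in each index. Such a reduction was known only for finite-memory strategies. We obtain an algorithm that runs in polynomial space and, for every fixed $\eps>0$, in time $(\sqrt2+\eps)^{d_1+d_2}\,n^{O(1)}$. The base $\sqrt2$ is optimal unless the Strong Exponential Time Hypothesis fails. When either index is fixed, the problem is polynomial-time equivalent to ordinary parity games, so the recently announced polynomial-time algorithms for those games apply to it. We also construct winning strategies that do not depend on the transition probabilities.
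\end{abstract}

\section{Introduction}

A controller that interacts with an adversary and with random events is commonly modelled as a player in a stochastic game on a finite graph. Its requirements need not all have the same status. A critical one must hold whatever happens, whereas for others a failure of probability~$0$ is acceptable. This is the setting of synthesis beyond the worst case~\cite{BFRR17}. Its basic instance for $\omega$-regular requirements is the \emph{sure-almost-sure} problem: given two parity conditions, is there a strategy that satisfies the first on all outcomes and the second with probability~$1$?

Winning may require infinite memory, even in Markov decision processes (MDPs)~\cite{BRR17}. Chatterjee and Piterman~\cite{CP19} proved that the problem is coNP-complete in games. For the variant restricted to finite-memory strategies, they also gave a reduction to non-stochastic games, and hence a fixed-parameter algorithm. They asked whether similar results hold for unrestricted strategies (Section~6 of the arXiv version of~\cite{CP19}).

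Doyen and Guha~\cite{DG26} gave the first algorithm for the unrestricted problem that avoids enumerating the strategies of the adversary. Consider a game with $n$ vertices and $m$ edges, with priorities up to $d_1$ in the sure condition and up to $d_2$ in the almost-sure condition. Their algorithm solves $O(n^{d_1})$ almost-sure parity games, each with about $n\sqrt{\min(d_1^{d_2},d_2^{d_1})}$ vertices and $O(d_1d_2)$ priorities. They deduce membership in $\mathrm{NP}\cap\mathrm{coNP}$ when one index is fixed, and in P when both are. The factor $n^{d_1}$ comes from the recursion, and faster solvers for parity games do not remove it. Their bound is therefore not a fixed-parameter bound, and it remains exponential for fixed $d_2$.

\paragraph{Contribution.}
Throughout the paper, let
\[
d=d_1+d_2,\qquad k_1=\lceil d_1/2\rceil,\qquad k_2=\lceil d_2/2\rceil,\qquad B=\binom{k_1+k_2}{k_1}.
\]
We prove the following for finite turn-based games, with no restriction on memory.
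\begin{itemize}
\item The sure-almost-sure problem reduces in polynomial time to a single non-stochastic game with $O(nd^2)$ vertices. The objective of this game is a conjunction of two parity conditions with priorities up to $4k_1$ and $2k_2$ (Theorem~\ref{thm:reduction}). This answers the question of Chatterjee and Piterman.

\item For every fixed $\eps>0$, the winning region can be computed in polynomial space and in time $B\,(1+\eps)^d\,n^{O(1)}$, and hence in time $(\sqrt2+\eps)^d\,n^{O(1)}$. This is polynomial for $d=O(\log n)$. For fixed $d$ the time is $mn(\log n)^{O(1)}$ (Theorem~\ref{thm:algorithm} and Corollary~\ref{cor:time}).

\item Under the Strong Exponential Time Hypothesis (SETH), the factor $B$ cannot be replaced by $B^{1-\eps}$, even for a fixed ratio $k_1/k_2$. In particular the base $\sqrt2$ is optimal (Theorem~\ref{thm:lower}).

\item When either index is fixed, the problem is polynomial-time equivalent to ordinary parity games (Theorem~\ref{thm:fixed}). By the algorithm for parity games in the recent preprint~\cite{Poly26}, it is then in P. Only this last consequence (Corollary~\ref{cor:P}) relies on that preprint.

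\item A winning strategy can be implemented with $(d_1+1)B$ control states and $2k_1$ counters. The same strategy wins for all transition probabilities with the given support (Theorem~\ref{thm:strategy}).
\end{itemize}

The main idea is to let the adversary decide when the controller has been unlucky for too long. In our non-stochastic game he may announce a \emph{cut} at any time. If he cuts infinitely often, only the sure condition is checked. Otherwise both conditions are checked, through a gadget that simulates probability~$1$. Unbounded counting is needed only to turn a strategy of this game into a strategy of the stochastic game, and plays no part in the algorithm.

\paragraph{Related work.}
Our gadget for probabilistic vertices is a variant of those of Chatterjee, Jurdzi\'nski and Henzinger~\cite{CJH03} and of Chatterjee, de Alfaro and Henzinger~\cite{CAH05}. The former also underlies the finite-memory reduction in~\cite{CP19}. Waiving a weak requirement when the adversary interferes infinitely often is an idea from obliging games~\cite{CHL10}. Timeouts with growing horizons come from~\cite{BRR17,DG26}, and registers that store a largest recent priority are used in~\cite{DG26}.

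To solve the non-stochastic game we adapt known tools, namely Rabin measures~\cite{KK91} and succinct tree coding~\cite{JL17}, as combined by Majumdar, Sa\u{g}lam and Thejaswini~\cite{MST24}. Hausmann, Jurdzi\'nski and Piterman~\cite{HJP26} recently obtained bounds of the same shape for non-stochastic Emerson--Lei games. Our lower bound uses the clause-and-literal arena of~\cite{EJ88,CHP07,CPPST24}, with assignments encoded by lattice paths. Probability thresholds under a sure constraint are studied in~\cite{BRR17} for MDPs, and in~\cite{YT26} for games with finite-memory controllers. We do not consider thresholds here.

\section{Preliminaries}

\subsection{Basic definitions}

We use the model of~\cite{DG26}. A \emph{stochastic game} $\G$ is a finite graph $(V,E)$ in which every vertex $v$ has a nonempty set $E(v)$ of successors. The set $V$ is partitioned into the vertices $V_1$ of Player~1, the vertices $V_2$ of Player~2, and the probabilistic vertices $V_\Diamond$. Each $v\in V_\Diamond$ carries a distribution $\delta(v)$ with support $E(v)$. The game is \emph{non-stochastic} if $V_\Diamond=\emptyset$. It is an \emph{MDP} if all non-probabilistic vertices belong to one player.

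\emph{Plays} are infinite paths and \emph{histories} are finite paths. A \emph{strategy} of Player~$i$ maps each history ending in $V_i$ to a successor of its last vertex. It is \emph{memoryless} if only that vertex matters. Its \emph{outcomes} are the plays consistent with it. An initial vertex and a strategy for each player determine a probability measure on plays.

For a priority function $\Omega_c:V\to\{0,\dots,d_c\}$, the objective $\Parity(\Omega_c)$ consists of the plays in which the largest priority seen infinitely often is even. We call $d_c$ the \emph{index}. Given two such functions, we write $\Omega(v)=(\Omega_1(v),\Omega_2(v))$. Maxima of vectors are taken componentwise. A nonempty set of vertices is \emph{good} if the maximum of its priority vectors has two even components. Thus a play satisfies both objectives exactly when the vertices that it visits infinitely often form a good set.

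A strategy of Player~1 is \emph{sure-almost-sure winning} from $v$ if all its outcomes from $v$ are in $\Parity(\Omega_1)$, and $\Parity(\Omega_2)$ has probability~$1$ from $v$ against every strategy of Player~2. The \emph{winning region} is the set of vertices from which such a strategy exists. Let $n=|V|\ge2$ and $m=|E|$. By the usual compression of priorities, we assume $1\le d_1,d_2\le n$. Note that
\begin{equation}\label{eq:B}
B\le 2^{d/2+1}\qquad\text{and}\qquad B\le (n+1)^{\min(k_1,k_2)}.
\end{equation}
Logarithms are in base~$2$.

In a non-stochastic game with two priority functions, a play is \emph{won} by Player~1 if it satisfies both parity objectives, and by Player~2 otherwise. The objective of Player~2 is a Rabin condition, so the following classical fact applies~\cite{EJ88,Zie98}.
\begin{itemize}
\item[(F1)] In such a game, from every vertex one of the players has a winning strategy. Player~2 has a memoryless strategy that wins from his whole winning region. With a single parity objective, so does Player~1.
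\end{itemize}

\subsection{End components}

An \emph{end component} of an MDP is a set of vertices that contains all successors of its probabilistic vertices, and induces a strongly connected graph with at least one edge. We use the following fact~\cite[Chapter~10]{BK08}.
\begin{itemize}
\item[(F2)] Under every strategy in a finite MDP, the set of vertices visited infinitely often is almost surely an end component.
\end{itemize}
A \emph{bottom component} of a graph is a strongly connected component that no edge leaves. The next lemma is a summable form of an estimate in~\cite[Section~4]{DG26}.

\begin{lemma}\label{lem:tail}
Consider a finite MDP with one priority function, and a priority $p$ that is not the largest priority of any end component. Let $f_s(x)$ be the supremum, over all strategies, of the probability that the play from $x$ sees $p$ at least $s$ times before it sees any larger priority. Then $\sum_{s\ge1}\max_x f_s(x)<\infty$.
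\end{lemma}

\begin{proof}
Let $Z=\{x\mid f_s(x)=1\text{ for all }s\}$. Since $f_s(x)$ is non-increasing in $s$, there are $s_0\ge1$ and $\theta<1$ such that $f_{s_0}\le\theta$ outside $Z$.

Suppose that $Z\ne\emptyset$. All priorities in $Z$ are at most $p$. The value $f_{s_0+1}(x)$ is at most the expectation of $f_{s_0}$ over the successors of $x$ if $x$ is probabilistic, and at most its maximum over the successors otherwise. Hence every vertex of $Z$ has a successor in $Z$, and its probabilistic vertices have all their successors in $Z$. A bottom component $D$ of the graph induced by $Z$ is therefore an end component, and so all its priorities are smaller than $p$. A play from $D$ must leave $D$ before it sees $p$, and its first vertex outside $D$ is outside $Z$. This gives $f_{s_0}\le\theta$ on $D$, a contradiction.

Thus $f_{s_0}\le\theta$ everywhere. Conditioning on the history up to the vertex that follows the $s_0$-th occurrence of $p$ gives $f_{s+s_0}(x)\le\theta\max_{x'}f_s(x')$. Hence $f_s\le\theta^{\lfloor s/s_0\rfloor}$.
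\end{proof}

\section{From Stochastic to Non-Stochastic Games}\label{sec:construction}

Fix $\G$, $\Omega_1$ and $\Omega_2$. We build a non-stochastic game $\HH$ with priority vectors $\Lambda=(\Lambda_1,\Lambda_2)$. It simulates $\G$ round by round, with two additions.

First, Player~2 may cut at the start of any round. A register holds the largest $\Omega_1$-priority seen since the previous cut. A cut emits the content of the register, shifted so as to dominate the other priorities, and resets it.

Second, at a probabilistic vertex Player~1 names a dimension $c$ and an even priority $2j$. Player~2 may \emph{seize} the choice of the successor, which emits $2j$ in dimension $c$. Or he may \emph{yield} the choice to Player~1, which emits $2j-1$ (or $0$ if $j=0$).

\paragraph{The construction.}
A \emph{configuration} is a pair $y=(v,r)\in V\times\{0,\dots,d_1\}$. For $w\in E(v)$, let
\[
y\cdot w=\bigl(w,\max(r,\Omega_1(v))\bigr),\qquad \Next(y)=\{\test(y\cdot w)\mid w\in E(v)\}.
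\]
A \emph{stake} is a pair $a=(c,j)$ with $c\in\{1,2\}$ and $0\le j\le k_c$. Let $e_1=(1,0)$ and $e_2=(0,1)$. For each configuration $y=(v,r)$, the game $\HH$ has the vertices below. The last three kinds exist only for $v\in V_\Diamond$, with one copy for each stake $a=(c,j)$.
\begin{center}
\begin{tabular}{lcll}
\hline
vertex & owner & priorities $\Lambda$ & successors\\
\hline
$\test(y)$ & 2 & $(0,0)$ & $\move(y)$, $\cut(y)$\\
$\cut(y)$ & 2 & $(2k_1+r,\ 2k_2)$ & $\move(v,0)$\\
$\move(y)$, $v\in V_i$ ($i=1,2$) & $i$ & $\Omega(v)$ & $\Next(y)$\\
$\move(y)$, $v\in V_\Diamond$ & 1 & $\Omega(v)$ & $\bid(y,a)$ for all stakes $a$\\
$\bid(y,a)$ & 2 & $(0,0)$ & $\yield(y,a)$, $\seize(y,a)$\\
$\yield(y,a)$ & 1 & $\max(2j-1,0)\,e_c$ & $\Next(y)$\\
$\seize(y,a)$ & 2 & $2j\,e_c$ & $\Next(y)$\\
\hline
\end{tabular}
\end{center}
The game has $N\le 3n(d_1+1)(k_1+k_2+3)$ vertices and $O(md^2)$ edges, and $\Lambda\le(4k_1,2k_2)$. A \emph{round} is a path from a test vertex to the next test vertex. The \emph{projection} of a path is the sequence of vertices of $\G$ that appear in its test vertices. It is a path of $\G$.

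\begin{lemma}\label{lem:cuts}
A play of $\HH$ with infinitely many cuts is won by Player~1 if and only if its projection is in $\Parity(\Omega_1)$.
\end{lemma}

\begin{proof}
Let $v_0v_1\dots$ be the projection and let $p=\limsup_t\Omega_1(v_t)$. If two consecutive cuts occur in rounds $t<t'$, then the register at the second one is $\max\{\Omega_1(v_t),\dots,\Omega_1(v_{t'-1})\}$. So the registers at the cuts have limit superior $p$. Vertices other than cuts have $\Lambda\le(2k_1,2k_2)$. The limit superior of $\Lambda$ along the play is therefore $(2k_1+p,2k_2)$.
\end{proof}

\paragraph{A single parity condition.}
Let $P=\{(1,j)\mid 1\le j\le 2k_1\}\cup\{(2,j)\mid 1\le j\le k_2\}$ and $h=|P|=2k_1+k_2\le d+1$. For a pair $a=(c,j)\in P$, define
\[
R_a=\{u\mid\Lambda_c(u)=2j-1\},\qquad F_a=\{u\mid\Lambda_c(u)\ge 2j\}.
\]
Player~2 wins a play exactly when, for some $a\in P$, it visits $R_a$ infinitely often and $F_a$ finitely often.

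Define a partial order on $P$ by $(c,j)\preceq(c,j')$ if $j\ge j'$, and $(1,j)\preceq(2,j')$ if $j>k_1$. Only cut vertices have $\Lambda_1>2k_1$, and they have $\Lambda_2=2k_2$. Hence
\begin{equation}\label{eq:nested}
a\preceq b\quad\text{implies}\quad F_a\subseteq F_b.
\end{equation}
An \emph{ordering} is a list $a_1,\dots,a_h$ of the elements of $P$ in which $a$ precedes $b$ whenever $a\prec b$. It begins with $(1,2k_1),\dots,(1,k_1+1)$ and continues with a shuffle of two chains of lengths $k_1$ and $k_2$. So there are exactly $B$ orderings.

The next lemma is the index appearance record construction (see~\cite{Saf92}), restricted to orderings. The Zielonka tree~\cite{Zie98,CCF21} is the general tool for conversions of this kind.

\begin{lemma}\label{lem:iar}
There is a deterministic automaton whose states are the orderings and whose transitions have priorities in $\{0,\dots,2h\}$, with the following property. From any initial state, its run on a play of $\HH$ satisfies the parity condition if and only if Player~1 wins that play.
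\end{lemma}

\begin{proof}
On reading $u$ in state $a_1,\dots,a_h$, the automaton moves all pairs $a$ with $u\in F_a$ to the end of the list, keeping their relative order. By~\eqref{eq:nested}, the result is an ordering. Let $i$ be the least position, before the move, with $u\in R_{a_i}\cup F_{a_i}$. The transition has priority $2(h-i)+2$ if $u\in F_{a_i}$, and $2(h-i)+1$ if $u\in R_{a_i}$. It has priority $0$ if there is no such $i$.

Fix a play, and suppose that exactly $f$ of the pairs $a$ have $F_a$ visited finitely often. Eventually these pairs occupy positions $1,\dots,f$ in a fixed order, and their sets $F_a$ are no longer visited. If one of them has $R_a$ visited infinitely often, then the largest recurring priority comes from a position $i\le f$ and is odd. Otherwise, positions $i\le f$ eventually stop contributing. In that case, if $f=h$ the priority is eventually $0$. If $f<h$, the pair $a$ in position $f+1$ stays there until the next visit to $F_a$. So the largest recurring priority is $2(h-f)$.
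\end{proof}

Let $\PP$ be the product of $\HH$ with this automaton. Its vertices are the pairs $(u,\pi)$ of a vertex of $\HH$ and an ordering. Such a vertex has the owner of $u$ and the priority of the transition from $\pi$ on $u$. Its successors are the pairs $(u',\pi')$, where $u'$ is a successor of $u$ and $\pi'$ is the target of that transition. Thus $\PP$ is an ordinary parity game with $NB$ vertices. By Lemma~\ref{lem:iar}, Player~1 wins $\PP$ from $(u,\pi)$ if and only if she wins $\HH$ from $u$.

\section{Winning Strategy and Winning Region}\label{sec:strategy}

To play in $\G$, Player~1 follows a winning strategy of $\HH$ and supplies the missing moves of Player~2 herself. She reads a random move as a yield if it is the move she wanted, and as a seizure otherwise. She inserts a cut when an odd $\Omega_1$-priority has recurred too often without a larger one, and she becomes more patient over time.

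Fix a memoryless strategy of Player~1 that wins from her whole winning region in $\PP$. Let $K$ be the graph on this region that keeps the chosen edge at her vertices and all edges at the vertices of Player~2. We call the vertices of $K$ \emph{nodes}. They inherit their kind and their priorities $\Lambda$ from $\HH$. Every infinite path of $K$ satisfies both $\Parity(\Lambda_1)$ and $\Parity(\Lambda_2)$.

Let $X$ be the set of test nodes, and let $x\in X$ lie over the vertex $v$ of $\G$. Once it is decided whether to cut, a move from $v$ to $w$ in $\G$ determines a \emph{simulated round} in $K$, from $x$ to a test node over $w$. The round first goes to a move node, either directly or through the cut node, and continues as follows.
\begin{itemize}
\item If $v\in V_1$, the move node has a unique successor, and this successor prescribes $w$.
\item If $v\in V_2$, the round takes the edge to the test node over $w$.
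\item If $v\in V_\Diamond$, the move node leads to a unique bid node, whose yield node has a unique successor. If that successor lies over $w$, the round passes through the yield node. Otherwise it passes through the seize node.
\end{itemize}
The simulated rounds without a cut are the edges of an MDP $\M$ on $X$. A node over $v\in V_\Diamond$ is probabilistic, with the probabilities of $\delta(v)$. All other nodes belong to Player~2, and those over $V_1$ have a single successor. In $\M$, we give a node over $v$ the priorities $\Omega(v)$.

\begin{lemma}\label{lem:good}
Every end component of $\M$ is good.
\end{lemma}

\begin{proof}
Suppose that the largest $\Omega_c$-priority $p$ of an end component $D$ is odd. Call a probabilistic node of $D$ \emph{high} if its rounds without a cut use a stake $(c,j)$ with $2j>p$. In the graph induced by $D$, keep at each high node only the edge that passes through the yield node. Every node still has a successor. Let $S$ be a bottom component of the resulting graph. Take a path that uses every edge of $S$ infinitely often, and expand its edges into rounds. This gives an infinite path of $K$.

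This path sees no even $\Lambda_c$-priority above $p$. Indeed, in dimension $c$ its move nodes have priority at most $p$, and its yield nodes have priority $0$ or an odd priority. Its seize nodes come from nodes that are not high, so their priority is below $p$.

If $S$ contains a high node, the path sees a priority $2j-1\ge p$ infinitely often. If not, no edge was removed at the nodes of $S$. Then $S=D$ by strong connectivity, and the path sees $p$ infinitely often. In both cases it violates $\Parity(\Lambda_c)$, which is impossible in $K$.
\end{proof}

We now define a strategy $\sigma_1$ in $\G$, from any vertex $v_0$ such that Player~1 wins $\HH$ from $\test(v_0,0)$. The strategy stores a node $x\in X$ over the current vertex. Initially $x=(\test(v_0,0),\pi)$ for an arbitrary ordering $\pi$. For each odd $p\le d_1$ it also stores two integers, initially $\cnt_p=0$ and $\bnd_p=1$. To \emph{restart} $p$ is to set $\cnt_p$ to $0$ and to increment $\bnd_p$. At each vertex $v$ of the play, with $q=\Omega_1(v)$, the strategy proceeds as follows.
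\begin{enumerate}
\item If $q$ is odd, it increments $\cnt_q$.
\item If $q$ is odd and $\cnt_q=\bnd_q$, the round is a \emph{timeout} and all odd priorities are restarted. Otherwise only the odd priorities $p<q$ are restarted.
\item It updates $x$ by the simulated round, which has a cut if and only if there is a timeout. If $v\in V_1$, it plays the successor that this round prescribes.
\end{enumerate}
At the start of every round, $\cnt_p<\bnd_p$ holds for all odd $p$.

\begin{lemma}\label{lem:sound}
If Player~1 wins $\HH$ from $\test(v_0,0)$, then $\sigma_1$ is sure-almost-sure winning from $v_0$.
\end{lemma}

\begin{proof}
Every outcome of $\sigma_1$ is the projection of a path of $K$ whose cuts are the timeouts. If there are infinitely many timeouts, the outcome is in $\Parity(\Omega_1)$ by Lemma~\ref{lem:cuts}. Suppose that there are finitely many, and that the largest recurring $\Omega_1$-priority $p$ is odd. Then $p$ is restarted finitely often. So $\bnd_p$ is eventually constant while $\cnt_p$ grows without bound, which contradicts $\cnt_p<\bnd_p$. Hence all outcomes are in $\Parity(\Omega_1)$.

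Now fix a strategy $\sigma_2$ of Player~2, and let $x_t$ be the stored node at the start of round $t$. The following holds by the definition of $\M$.
\begin{itemize}
\item[($*$)] Condition on a history of positive probability that ends at the start of round $t$. Up to and including the node at which the next timeout occurs, if there is one, the sequence $x_t,x_{t+1},\dots$ evolves as a play of $\M$ under a strategy that copies $\sigma_2$.
\end{itemize}
For odd $p$ and $s\ge1$, let $T_{p,s}$ be the event that a timeout occurs at a vertex of $\Omega_1$-priority $p$ while $\bnd_p=s$. Condition on the history up to the first round that starts with $\bnd_p=s$. At that moment $\cnt_p=0$. For $T_{p,s}$ to occur, the play must see $p$ another $s$ times before $p$ is restarted, hence before any larger priority and with no earlier timeout. By~($*$), the probability of $T_{p,s}$ is at most $\max_xf_s(x)$, where $f_s$ is defined as in Lemma~\ref{lem:tail} for $\M$, $\Omega_1$ and $p$.

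Lemma~\ref{lem:good} shows that Lemma~\ref{lem:tail} applies, so $\sum_{p,s}\Pr(T_{p,s})<\infty$. Distinct timeouts correspond to distinct pairs $(p,s)$. By the Borel--Cantelli lemma, there are almost surely finitely many timeouts.

Finally, by (F2) and Lemma~\ref{lem:good}, the objective $\Parity(\Omega_2)$ holds almost surely in $\M$, from every node and under every strategy. By~($*$), for each $t$, the event that $\Parity(\Omega_2)$ fails and no timeout occurs from round $t$ on has probability~$0$. A union over $t$ completes the proof.
\end{proof}

\subsection{Characterisation of the winning region}

For the converse, we play a sure-almost-sure winning strategy against a memoryless winning strategy of Player~2 in $\HH$. The sure condition leads to a part of $\HH$ where Player~2 never cuts. The almost-sure condition provides a good end component there. The largest priorities of that component are the stakes that defeat him.

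\begin{lemma}\label{lem:complete}
If Player~1 has a sure-almost-sure winning strategy from $v_0$ in $\G$, then she wins $\HH$ from $\test(v_0,0)$.
\end{lemma}

\begin{proof}
Let $\sigma$ be such a strategy, and suppose that the conclusion fails. By (F1), Player~2 wins $\HH$ from $\test(v_0,0)$ with a memoryless strategy $\tau$. Call a path from $\test(v_0,0)$ \emph{faithful} if it is consistent with $\tau$ and its projection is consistent with $\sigma$. This leaves Player~1 free to choose the stakes and the moves at yield vertices. Every faithful history extends to a faithful play.

\emph{Step 1: a set without cuts.}
For a faithful history $\rho$, let $C(\rho)$ be the set of last vertices of its proper faithful extensions. This set can only shrink when $\rho$ is extended. Choose $\rho$ such that $C=C(\rho)$ has minimum size. Then $C(\rho')=C$ for every faithful extension $\rho'$ of $\rho$. After extending $\rho$, we may assume that it ends in a test vertex of $C$.

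Every vertex of $C$ can be reached again from every faithful extension of $\rho$. So there is a faithful play whose set of recurring vertices is exactly $C$. Player~2 wins this play, although its projection is in $\Parity(\Omega_1)$. By Lemma~\ref{lem:cuts}, $C$ contains no cut vertex. Hence $\Lambda\le(2k_1,2k_2)$ on $C$. As $C$ is not good, its largest priority in some dimension $c$ is $2j-1$ with $1\le j\le k_c$. Therefore $C$ contains no seize vertex with stake $a=(c,j)$.

\emph{Step 2: a good end component.}
Let $Y=\{y\mid\test(y)\in C\}$. Consider a faithful history $\rho'$ that equals or extends $\rho$ and ends in $\test(y)$, where $y=(v,r)$. Every $y\in Y$ arises in this way. Since $C$ has no cut vertex, $\tau$ moves to $\move(y)$. Then $\rho'$ extends faithfully by one round to $\test(y\cdot w)$ in each of the following cases:
\begin{itemize}
\item $v\in V_1$, and $\sigma$ chooses $w$ after the projection of $\rho'$;
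\item $v\in V_2$, and $\tau$ chooses $\test(y\cdot w)$ at $\move(y)$;
\item $v\in V_\Diamond$, and $w\in E(v)$ is arbitrary. Here Player~1 bids the stake $a$. By Step~1, $\tau$ yields, and she chooses $w$.
\end{itemize}
In each case $y\cdot w\in Y$. We can thus define an MDP $\M'$ for Player~1 on $Y$, where $y=(v,r)$ has priorities $\Omega(v)$. If $v\in V_1$, the successors of $y$ are all the configurations $y\cdot w$ that lie in $Y$. If $v\in V_2$, its only successor is the one chosen by $\tau$. If $v\in V_\Diamond$, it moves to $y\cdot w$ with probability $\delta(v)(w)$.

Let Player~2 play in $\G$ as follows. He first follows the projection of $\rho$. From then on he tracks the configuration without cuts, and copies the choices of $\tau$ at move vertices. Against $\sigma$, the projection of $\rho$ occurs with positive probability. Conditional on this event, induction on the three cases above shows that the configurations evolve as a play of $\M'$ under the strategy induced by $\sigma$. Both parity objectives hold with conditional probability~$1$. By (F2), $\M'$ has a good end component $D$. Let $(2j_1,2j_2)$ be the maximum of $\Omega$ on $D$.

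\emph{Step 3: defeating $\tau$.}
Let $a_1=(1,j_1)$ and $a_2=(2,j_2)$. Consider the subgraph of $\HH$ with the vertices $\test(y)$ and $\move(y)$ for $y\in D$, together with $\bid(y,a_c)$ and its $\tau$-successor for probabilistic $y\in D$ and $c=1,2$. Keep all edges among these vertices that are consistent with $\tau$. Since $D$ is an end component of $\M'$, every vertex of the subgraph has a successor in it. Moreover $\Lambda\le(2j_1,2j_2)$ on the subgraph. Let $S$ be one of its bottom components.

We claim that $S$ contains a vertex with $\Lambda_c=2j_c$, for each $c\in\{1,2\}$. This is clear if $S$ contains a seize vertex with stake $a_c$. Otherwise $\tau$ yields at every vertex $\bid(y,a_c)$ of $S$. Then the nonempty set $\{y\mid\test(y)\in S\}$ is closed under the edges of $\M'$ inside $D$, so it equals $D$. Hence $S$ contains $\move(y)$ for all $y\in D$, and one of these vertices has $\Lambda_c=2j_c$.

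Thus $S$ is good. Its test vertices lie in $C$, so they are reachable from $\test(v_0,0)$ consistently with $\tau$. A play that goes to $S$ in this way, and then stays in $S$ and visits all of it infinitely often, is an outcome of $\tau$ won by Player~1. This contradicts the choice of $\tau$.
\end{proof}

Lemmas~\ref{lem:sound} and~\ref{lem:complete} together give the main result.

\begin{theorem}\label{thm:reduction}
Let $\G$ be a finite turn-based stochastic game with two priority functions. A vertex $v$ is sure-almost-sure winning if and only if Player~1 wins the non-stochastic game $\HH$ from $\test(v,0)$ for the objective $\Parity(\Lambda_1)\cap\Parity(\Lambda_2)$. The game $\HH$ can be built in polynomial time. It has $O(nd^2)$ vertices, $O(md^2)$ edges, and indices at most $4k_1$ and $2k_2$.
\end{theorem}

Besides its counters, the strategy $\sigma_1$ only remembers a register value and an ordering. Its definition does not involve $\delta$. The two lemmas therefore also give the following.

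\begin{theorem}\label{thm:strategy}
From every vertex of the winning region, Player~1 has a sure-almost-sure winning strategy with $(d_1+1)B$ control states and $2k_1$ counters. The counters are at most $t+1$ after $t$ rounds. The strategy does not depend on the values of the positive transition probabilities. It is obtained from a memoryless winning strategy in one parity game with $O(nd^2B)$ vertices and priorities up to $2d+2$.
\end{theorem}

\section{Algorithm}\label{sec:algorithm}

Solving $\PP$ with the algorithms of~\cite{CJKLS17,JL17} already takes only $2^{O(d)}n^{O(1)}$ time. To obtain polynomial space and a linear dependence on $B$, we work directly on $\HH$. We use the lifting method of~\cite{KK91,JL17,MST24}, with the $B$ orderings in place of all $h!$ permutations of the pairs. We give the proof because the exact count matters here.

Let $L=\lfloor\log N\rfloor$. Order the binary words as follows. Words that start with $0$ are below the empty word, and words that start with $1$ are above it. Words with the same first letter are compared by their remainders. Fix also an arbitrary total order on $P$. A \emph{label} is a tuple
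\[
\lambda=(z_0,a_1,z_1,\dots,a_h,z_h),
\]
where $a_1,\dots,a_h$ is an ordering and $z_0,\dots,z_h$ are binary words of total length at most $L$. We write $\lambda[t]$ for the first $t$ entries of $\lambda$, and we compare tuples lexicographically. The number of labels is
\begin{equation}\label{eq:labels}
B\sum_{\ell=0}^{L}2^\ell\binom{\ell+h}{h}\ \le\ 2NB\binom{L+h}{h}.
\end{equation}

For a vertex $u$ of $\HH$, a label $\lambda$ as above and a label $\lambda'$, write $\lambda\rhd_u\lambda'$ if there is $i\in\{0,\dots,h\}$ such that $u\notin F_{a_1}\cup\dots\cup F_{a_i}$ and one of the following holds:
\begin{itemize}
\item[(a)] $\lambda[2i+1]>\lambda'[2i+1]$;
\item[(b)] $i\ge1$, $u\in R_{a_i}$, and $\lambda[2i]\ge\lambda'[2i]$.
\end{itemize}
Add an element $\top$ above all labels. We let $\top\rhd_u\lambda'$ always hold, and we let $\lambda\rhd_u\top$ fail for $\lambda\ne\top$. The relation $\lambda\rhd_u\lambda'$ is preserved when $\lambda'$ decreases.

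A map $\mu$ from vertices to labels and $\top$ is \emph{valid} at a vertex $u$ of Player~2 if $\mu(u)\rhd_u\mu(u')$ for some successor $u'$. It is valid at a vertex $u$ of Player~1 if this holds for all successors $u'$.

\begin{lemma}\label{lem:measure}
If $\mu$ is valid everywhere, then Player~2 wins $\HH$ from every $u$ with $\mu(u)\ne\top$. Conversely, some map $\mu^*$ is valid everywhere and differs from $\top$ at every vertex of the winning region of Player~2.
\end{lemma}

\begin{proof}
For the first claim, let Player~2 always choose a successor that witnesses validity. Then $\top$ is never reached, and every edge of the play satisfies (a) or (b). Choose a witness for each step, and record the length of the prefixes that it compares. Let $t$ be the least length recorded infinitely often. Eventually the first $t$ entries of the labels do not increase, so they become constant. This excludes (a) for length $t$, and hence $t=2i$ with $i\ge1$. From some point on, the pair $a_i$ is fixed and $F_{a_i}$ is avoided, while $R_{a_i}$ is visited infinitely often. So Player~2 wins.

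For the second claim, let $\mu^*=\top$ outside the winning region of Player~2. Restrict this region to the edges consistent with a memoryless winning strategy. We label the resulting graph recursively. A call of depth $i$ receives a subgraph $S$, with $|S|$ vertices, and a common prefix $(z_0,a_1,\dots,z_{i-1},a_i)$ for the labels of its vertices. It maintains three invariants:
\begin{itemize}
\item $a_1,\dots,a_i$ is the beginning of an ordering;
\item for all $l\le i$, the graph $S$ has no vertex in $F_{a_l}$ and no edge that starts in $R_{a_l}$;
\item the words in the prefix have total length at most $\log(N/|S|)$.
\end{itemize}
The first call receives the whole graph and the empty prefix.

List the strongly connected components of $S$ so that edges between them go from later to earlier ones. Assign increasing words to them, such that a component $C$ gets a word of length at most $\log(|S|/|C|)$. To do so, give the empty word to a component that has at most half of the vertices on either side of it. Then treat the two sides in the same way, with the prefixes $0$ and $1$. The word of $C$ is the entry $z_i$ of all its vertices. Every edge between two components now satisfies (a) with index $i$.

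If a component $C$ has no edge, complete the label of its vertex with empty words and any continuation of the ordering. Otherwise some infinite path visits exactly $C$ infinitely often, and Player~2 wins it. So there is a pair $b$ such that $C$ meets $R_b$ and avoids $F_b$. By the second invariant, $b\notin\{a_1,\dots,a_i\}$. In particular $i<h$. Choose $a_{i+1}\preceq b$ that is $\preceq$-minimal among the unused pairs. By~\eqref{eq:nested}, $C$ avoids $F_{a_{i+1}}$. The edges of $C$ that start in $R_{a_{i+1}}$ then satisfy (b) with index $i+1$. Delete these edges, and make a call of depth $i+1$ on $C$ with its remaining edges. The invariants are preserved.

The recursion ends by depth $h$. At that point every vertex has a label, and every edge satisfies (a) or (b).
\end{proof}

The algorithm is as follows.
\begin{enumerate}
\item Build $\HH$, and let $\mu$ map every vertex to the least label.
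\item While $\mu$ is not valid at some vertex $u$, replace $\mu(u)$ by the next label, or by $\top$ if there is none.
\item Return $\{v\in V\mid\mu(\test(v,0))=\top\}$.
\end{enumerate}

\begin{theorem}\label{thm:algorithm}
The algorithm computes the sure-almost-sure winning region in polynomial space and in time
\[
B\cdot mn\cdot\binom{L+h}{h}\cdot(d\log n)^{O(1)},
\]
where $h\le d+1$ and $L\le\log n+O(\log d)$.
\end{theorem}

\begin{proof}
We first show that $\mu\le\mu^*$ holds pointwise throughout. If $\mu\le\mu^*$ and $\mu(u)=\mu^*(u)$, then $\mu$ is valid at $u$, because $\rhd_u$ is preserved when its right argument decreases. So the algorithm only increases $\mu(u)$ when $\mu(u)<\mu^*(u)$, and the inequality is maintained. On termination $\mu$ is valid everywhere. By the two parts of Lemma~\ref{lem:measure}, $\mu(u)\neq\top$ holds exactly on the winning region of Player~2. Correctness follows from (F1) and Theorem~\ref{thm:reduction}.

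The relation $\rhd_u$ can be tested in time polynomial in $h$ and $L$. The next label can be computed within the same bound: find the last entry that can be increased given the entries before it, increase it as little as possible, and complete the label minimally. Store for each edge whether it satisfies the relation, and for each vertex the number of its outgoing edges that do. A change of $\mu(u)$ then requires examining only the edges incident to $u$. The number of changes at each vertex is bounded by~\eqref{eq:labels}. Since $\HH$ has $O(md^2)$ edges and $N=O(nd^2)$, the time bound follows. Only one label per vertex is stored.
\end{proof}

\begin{corollary}\label{cor:time}
The sure-almost-sure winning region can be computed in polynomial space and within each of the following time bounds:
\begin{enumerate}
\item $B\,(1+\eps)^d\,n^{O(1)}$, and also $(\sqrt2+\eps)^d\,n^{O(1)}$, for every fixed $\eps>0$, where the exponent of $n$ depends only on $\eps$;
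\item $B\cdot n^{O(\log d)}$;
\item $mn(\log n)^{O(1)}$ when $d$ is fixed.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $L=O(\log n)$ because $d\le2n$. The binomial theorem gives $\binom{L+h}{h}\xi^h(1-\xi)^L\le1$ for $0<\xi<1$. With $\xi=1/(1+\eps)$, this becomes $\binom{L+h}{h}\le(1+\eps)^h(1+1/\eps)^L$. The first item follows, using~\eqref{eq:B} and rescaling $\eps$ for its second form. The other items follow from $\binom{L+h}{h}\le(h+1)^L$ and $\binom{L+h}{h}\le(L+1)^h$.
\end{proof}

\section{Special Cases}

Table~\ref{tab:results} compares our bounds with those of~\cite{DG26}. Its first three rows follow from Corollary~\ref{cor:time}. We establish the last row below. We then show that, under SETH, the dependence on the indices is already necessary in non-stochastic games.

\begin{table}[ht]
\centering
\caption{Bounds for the sure-almost-sure problem with unrestricted memory.}\label{tab:results}
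\smallskip
\begin{tabular}{lll}
\hline
indices & Doyen and Guha~\cite{DG26} & this paper\\
\hline
arbitrary & $O(n^{d_1})$ almost-sure parity games & time $(\sqrt2+\eps)^d\,n^{O(1)}$\\
both $O(\log n)$ & $O(n^{d_1})$ almost-sure parity games & polynomial time\\
both fixed & P, with degree growing with $d_1$ & time $mn(\log n)^{O(1)}$\\
one fixed & $\mathrm{NP}\cap\mathrm{coNP}$ & equivalent to parity games\\
\hline
\end{tabular}
\end{table}

\subsection{One index is fixed}

\begin{theorem}\label{thm:fixed}
If $d_1$ or $d_2$ is fixed, then the sure-almost-sure problem is equivalent, under polynomial-time many-one reductions, to deciding the winner of non-stochastic parity games. It can be solved in time $n^{O(\log d)}$.
\end{theorem}

\begin{proof}
By~\eqref{eq:B}, $B$ is polynomial in $n$, so $\PP$ can be built in polynomial time. Theorem~\ref{thm:reduction} and Lemma~\ref{lem:iar} give the reduction to parity games. Conversely, a parity game is an instance with $V_\Diamond=\emptyset$ in which the priority function of fixed index is identically~$0$. The time bound is the second item of Corollary~\ref{cor:time}.
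\end{proof}

Polynomial-time algorithms for parity games were announced in 2026. We use the version in the preprint~\cite{Poly26}: a deterministic, strongly polynomial algorithm computes both winning regions of a parity game and memoryless winning strategies on them. Applying it to $\PP$, Theorems~\ref{thm:strategy} and~\ref{thm:fixed} give the following.

\begin{corollary}[using~\cite{Poly26}]\label{cor:P}
If $d_1$ or $d_2$ is fixed, then the sure-almost-sure winning region and a description of the strategy of Theorem~\ref{thm:strategy} can be computed in polynomial time.
\end{corollary}

For fixed $d_1$, polynomial-time decidability also follows by combining~\cite{Poly26} with the algorithm of~\cite{DG26}. For fixed $d_2$, the bound obtained from that combination keeps the factor $n^{d_1}$.

\subsection{Lower bound for games without probabilistic vertices}

SETH~\cite{IP01} asserts that for every $\eta>0$ there is a $q$ such that satisfiability of $q$-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\eta)\nu})$. The number $B$ counts the monotone lattice paths from $(0,0)$ to $(k_1,k_2)$. We show that such a path can encode almost $\log B$ Boolean variables.

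Let $\varphi$ be a CNF formula with at least one clause and no empty clause. Let $b_1,b_2,g,t$ be positive integers such that $2^g\le\binom{b_1+b_2}{b_1}$ and $\varphi$ has at most $gt$ variables. Add unused variables if necessary, and split the variables into $t$ blocks of size $g$. For each block $s\in\{1,\dots,t\}$, map its assignments $\theta$ injectively to lattice paths $\gamma(s,\theta)$ from $(s-1)(b_1,b_2)$ to $s(b_1,b_2)$. Each step of a lattice path increases one coordinate by~$1$. The game $\G_\varphi$ is played as follows.
\begin{itemize}
\item At the initial vertex, Player~1 chooses a clause.
\item At a clause, Player~2 chooses a pair $(s,\theta)$ such that $\theta$ makes a literal of the clause true.
\item At $(s,\theta)$, Player~1 chooses a step of $\gamma(s,\theta)$. From the vertex of that step, the play returns to the initial vertex.
\end{itemize}
Paths that share a step share its vertex. The step from a point $\mathbf{p}$ to a point $\mathbf{p}'$ has priority vector $\mathbf{p}+\mathbf{p}'$, which has exactly one odd component. All other vertices have priorities $(0,0)$. We set $d_c=2tb_c$, so that $k_c=tb_c$. By adding $O(d)$ isolated vertices with self-loops, we may assume that all priorities up to $d_c$ occur.

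\begin{lemma}\label{lem:sat}
Player~2 wins $\G_\varphi$ from the initial vertex if and only if $\varphi$ is satisfiable.
\end{lemma}

\begin{proof}
Given a satisfying assignment, Player~2 answers each clause with a block that satisfies it under this assignment. All steps visited then lie on one monotone path from $(0,0)$ to $(k_1,k_2)$, so their priority vectors form a chain. The maximum of the recurring vectors is thus the vector of a step. It has an odd component, and Player~2 wins.

Conversely, suppose that Player~2 wins. By (F1), he does so with a memoryless strategy. Suppose that it answers two clauses with $(s,\theta)$ and $(s,\theta')$, where $\theta\ne\theta'$. The two lattice paths are distinct and have the same endpoints. After their longest common suffix is removed, they enter a common point $(i,j)$ by different steps. These steps have priorities $(2i-1,2j)$ and $(2i,2j-1)$. Player~1 alternates between them, obtains the maximum $(2i,2j)$, and wins. This is a contradiction. So the strategy uses at most one assignment per block, and together these assignments satisfy every clause.
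\end{proof}

\begin{theorem}\label{thm:lower}
Assume SETH, and let $0<\eps<1$. The following hold for the sure-almost-sure problem, even when $V_\Diamond=\emptyset$.
\begin{enumerate}
\item For all fixed positive integers $\alpha$ and $\beta$, it cannot be solved in time $B^{1-\eps}n^{O(\log n)}$ on the instances with $k_1/k_2=\alpha/\beta$. In particular, the general problem cannot be solved in time $(\sqrt2-\eps)^d\,n^{O(1)}$.
\item For every fixed $k\ge3$, it cannot be solved in time $O(n^{k-\eps})$ on the instances with $k_1=k$, nor on those with $k_2=k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Without probabilistic vertices, sure-almost-sure winning means winning the conjunction of the two objectives. Let $\varphi$ be a $q$-CNF formula with $\nu$ variables, where $q$ is fixed. It has $\nu^{O(1)}$ distinct clauses.

For the first item, let $\kappa=\log\bigl((\alpha+\beta)^{\alpha+\beta}/(\alpha^\alpha\beta^\beta)\bigr)$. The entropy bounds for binomial coefficients give, for all $b\ge1$,
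\[
\frac{2^{\kappa b}}{(\alpha+\beta)b+1}\ \le\ \binom{(\alpha+\beta)b}{\alpha b}\ \le\ 2^{\kappa b}.
\]
Fix $b$ so large that $g=\bigl\lfloor\log\binom{(\alpha+\beta)b}{\alpha b}\bigr\rfloor$ satisfies $\kappa b\le(1+\eps)g$. Take $b_1=\alpha b$, $b_2=\beta b$ and $t=\lceil\nu/g\rceil$. The game $\G_\varphi$ can be built in time $\nu^{O(1)}$, and $B\le2^{\kappa bt}=O(2^{(1+\eps)\nu})$. By Lemma~\ref{lem:sat}, an algorithm with the stated running time decides $\varphi$ in time $2^{(1-\eps^2)\nu+O(\log^2\nu)}$. As $q$ is arbitrary, this contradicts SETH. For $\alpha=\beta=1$ these instances have $B\ge2^{d/2}/(d+1)$, which gives the claim about the base $\sqrt2$.

For the second item, take $t=k$, $g=\lceil\nu/k\rceil$, $b_1=1$ and $b_2=2^g$. Each block has $O(2^g)$ assignments and steps. Hence $k_1=k$ and $n=O(2^{\nu/k})$, and the game can be built in time $2^{2\nu/k}\nu^{O(1)}$. An algorithm with time $O(n^{k-\eps})$ would decide $\varphi$ in time $O(2^{(1-\eps/k)\nu})+2^{2\nu/3}\nu^{O(1)}$, again contradicting SETH. Exchanging the two dimensions gives the case $k_2=k$.
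\end{proof}

For a fixed ratio $k_1/k_2$ we have $d=O(\log B)$. Corollary~\ref{cor:time} then gives time $B^{1+\eps}n^{O(1)}$ for every fixed $\eps>0$, which matches the first item. The second item shows that, under SETH, the degree of the polynomial in Corollary~\ref{cor:P} has to grow with the fixed index.

\begin{remark}
Corollary~4.5 in the arXiv version of~\cite{CPPST24} states that, under the Exponential Time Hypothesis, two-dimensional parity games with $k$ priorities cannot be solved in time $2^{o(k\log k)}n^{O(1)}$. Its verification is left to the reader. Unless that hypothesis fails, the statement is incompatible with Corollary~\ref{cor:time}. The colouring suggested there gives every literal a vector of the form $(2j+1,2i)$, whose parities do not depend on the literal, so it does not yield a reduction. The lower bound for Rabin games in that paper is not affected.
\end{remark}

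\end{document}
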